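# A Short Proof of Asymptotic Linearity for Semi-supervised D-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-supervised D-learning estimates a linear treatment rule by smoothing along an estimated index, refitting the residuals, and imputing the unlabeled outcomes. The main theorem of Li, Zhang and Zhou states that this estimator is asymptotically linear and normal without sample splitting, with an explicit remainder rate. We prove the expansion by applying one integration-by-parts inequality twice, first to the kernel and then to the fitted curve. No exponential inequality, entropy bound or U-statistic is needed. The proof requires bounded covariates, square-integrable outcomes, bounded index densities (unweighted and outcome-weighted), a smooth compactly supported kernel, and a population denominator bounded away from zero. The original assumptions and bandwidth, which make no allowance for boundary bias, yield the original rate. We also account for the boundary when the index has interval support and the kernel satisfies a sign condition. Normality then persists, and the original rate holds for kernels of order at most three but can fail for higher orders.

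**KEYWORDS**
Direct learning, Semi-supervised inference, Kernel smoothing, Koksma's inequality

## 1 | INTRODUCTION

An individualized treatment regime assigns a treatment to each patient on the basis of that patient's covariates. Such a regime can be learned by modeling the outcome [1], by weighted classification [2], or by D-learning [3], which regresses a signed outcome on the covariates. In medical records, covariates are often available for many more patients than outcomes are, and it is natural to use these unlabeled records to improve the regression.

Several imputation methods serve this purpose. Chakrabortty and Cai [4] combined smoothing, dimension reduction and refitting in semi-supervised linear regression. Gunn et al. [5] brought imputation and refitting to treatment decisions. Li, Zhang and Zhou [6] proposed semi-supervised D-learning, which smooths along the supervised least squares index. Their Theorem 1 expands the estimator when the same labeled observations are used for the index, the smoother and the refit.

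This reuse of data is the main difficulty. The proof in [6] rests on two lemmas: a sharp uniform convergence rate for the smoother at the estimated index, and a bound on a centered empirical process evaluated at that smoother. The same two inputs appear in Theorem 3.2 of Chakrabortty and Cai [4], the closest earlier work. The usual tools for such bounds are uniform rates derived from exponential inequalities [7], linearization followed by V-statistic projection [8], and entropy calculations [9]. For example, the recent analysis of a related single-index imputation estimator by Xu and Tan [10] uses U-processes and entropy conditions. Chen et al. [11] replace entropy by leave-one-out stability, which must then be verified for the fitted function. We know of no other proof of the theorem in [6]. Our account of its proof is based on the main text, since the supporting information was not available to us.

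In this paper, we observe that a scalar index makes these tools unnecessary. The sampling error of any function of the index, even one chosen from the data, is at most its total variation times a single random variable of order $n^{-1/2}$. Applied to the kernel, this inequality controls the fitted curve and its derivative. Applied to the fitted curve, it controls the empirical process, at exactly the rate in [6].

The inequality is a weighted form of Koksma's inequality [12]. Its use for kernel estimators and their derivatives goes back to Nadaraya [13] and Schuster [14], and Radulović and Wegkamp [15] use integration by parts for empirical processes indexed by functions of bounded variation. Our final algebraic step is essentially the reduction in [4]. What we add is the combination of the two uses at an estimated index.

Section 2 defines the estimator. Section 3 states the expansion, recovers the theorem of [6], and identifies three points in its printed statement that need care. Section 4 treats cross-validation, boundary effects and data-driven bandwidths, and Section 5 concludes. The complete proof of the main theorem occupies Sections S.1–S.3 of the supporting information below.

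## 2 | METHODOLOGY

### 2.1 | Preliminaries

We use the setting of [6]. The covariate vector $X=(1,X_1,\ldots,X_p)^T$ has fixed dimension and bounded support $\mathcal X$, and $\Gamma=E[XX^T]$ is positive definite. The treatment $A\in\{-1,1\}$ is randomized with probability $1/2$, and the outcome satisfies $E[Y^2]<\infty$. The labeled sample consists of $n$ iid copies of $Z=(X,A,Y)$. The independent unlabeled sample consists of $N$ iid copies of $X$, with $n/N\to0$.

Write $P_n$ and $P_N$ for the two sample averages, and $P$ for expectation over a new observation with all fitted quantities held fixed. Let $\Gamma_n=P_nXX^T$, $\Gamma_N=P_NXX^T$ and $\|\xi\|_2=(P|\xi|^2)^{1/2}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or matrix, and $C$ is a constant that may change between occurrences.

The D-learning response, target parameter and true index are
$$W=2AY,\qquad \beta_0=\Gamma^{-1}PXW,\qquad S=X^T\beta_0 .$$
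Let $\mathcal S$ be the support of $S$ and put $m(s)=E[W\mid S=s]$. The population imputation function $\nu$ is defined by
$$g(x)=m(x^T\beta_0),\qquad \theta_0=\Gamma^{-1}PX(W-g),\qquad \nu(x)=g(x)+x^T\theta_0 .$$

### 2.2 | Semi-supervised D-Learning

The supervised estimator is $\hat\beta=\Gamma_n^{-1}P_nXW$. For a kernel $K$ and a bandwidth $h$, write $K_h(u)=h^{-1}K(u/h)$ and
$$\hat\ell(s)=P_nWK_h(s-X^T\hat\beta),\qquad \hat f(s)=P_nK_h(s-X^T\hat\beta),\qquad \hat m=\hat\ell/\hat f .$$
The smoothing, refitting and imputation steps of [6] are
$$\hat g(x)=\hat m(x^T\hat\beta),\qquad \hat\theta=\Gamma_n^{-1}P_nX(W-\hat g),$$
$$\hat\nu(x)=\hat g(x)+x^T\hat\theta,\qquad \hat\beta_{sp}=\Gamma_N^{-1}P_NX\hat\nu .$$
Under the assumptions below, all of these are well defined with probability tending to one. By construction,
$$P_nX\hat\nu=P_nXW,\qquad PX\nu=PXW=PXS. \tag{1}$$

We compare the fitted smoother with its population version at the same bandwidth:
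$$\ell_h(s)=PWK_h(s-S),\qquad f_h(s)=PK_h(s-S),\qquad m_h=\ell_h/f_h,\qquad g_h(x)=m_h(x^T\beta_0).$$
The two quantities that govern the remainder are
$$b_n=n^{-1/2}h^{-2},\qquad \rho_n=\|g_h-g\|_2 .$$

## 3 | THEORETICAL RESULTS

Except in Section 4.3, the bandwidth is nonrandom, with $h\to0$ and $b_n\to0$. The proof uses only the following conditions.

**Assumption 1.** (i) $K$ is symmetric and compactly supported, integrates to one, and has a Lipschitz derivative on $\mathbb R$. (ii) $S$ has a bounded density $f$, and $E[\,|W|\mid S=s]f(s)$ is bounded. (iii) There is $c>0$ such that $f_h\geqslant c$ on $\mathcal S$ for all small $h$.

For comparison, we record the conditions that we take from Assumption 1 of [6]. Its condition (vi), on conditional moments of the covariates, is not needed for the main theorem.

**Assumption 2.** (i) $K$ satisfies Assumption 1(i) and has order $q\geqslant2$, so that $\int u^jK(u)\,du=0$ for $1\leqslant j<q$. (ii) The density $f$ is bounded and bounded away from zero on $\mathcal S$, and $E[\,|Y|^\alpha\mid S=s]f(s)$ is bounded for some $\alpha>2$. (iii) $f$ and $m$ have $q$ continuous derivatives on an open set containing $\mathcal S$.

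Two lemmas prepare the main result.

**Lemma 1.** *Let $H$ be a fixed square-integrable scalar, vector or matrix function of $Z$, and put*
$$D_n(H)=\sup_t|(P_n-P)H\,I(S>t)| .$$
*Then $D_n(H)=O_p(n^{-1/2})$. Moreover, simultaneously for all compactly supported Lipschitz functions $u:\mathbb R\to\mathbb R$,*
$$|(P_n-P)H\,u(S)|\leqslant D_n(H)\int|u'(t)|\,dt. \tag{2}$$

**Lemma 2.** *Under Assumption 1,*
$$\sup_{x\in\mathcal X}|\hat g(x)-g_h(x)|=O_p(hb_n),\qquad \sqrt n\,(P_n-P)X(\hat g-g_h)=O_p(b_n).$$

*Remark 1.* Inequality (2) holds for each realization of the sample, so $u$ may depend on the data. This is how the reuse of the labeled observations is handled. The uniform bound in Lemma 2 is deliberately crude, because the sharp rate in Lemma 1 of [6] is not required.

**Theorem 1.** *Let $\varphi(Z)=\Gamma^{-1}X\{2AY-\nu(X)\}$. Under Assumption 1, with $h\to0$ and $nh^4\to\infty$, we have $\rho_n\to0$ and*
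$$\sqrt n(\hat\beta_{sp}-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(Z_i)+R_{n,N},\qquad R_{n,N}=O_p\big(\sqrt{n/N}+b_n+\rho_n\big). \tag{3}$$
*Consequently $\sqrt n(\hat\beta_{sp}-\beta_0)\xrightarrow{d}N_{p+1}(0,\Sigma)$, where*
$$\Sigma=\Gamma^{-1}E\big[XX^T\{2AY-\nu(X)\}^2\big]\Gamma^{-1}.$$
*The matrix $\Sigma$ is positive definite if $\operatorname{Var}(W\mid X)>0$ almost surely.*

**Corollary 1 (Theorem 1 of [6]).** *Let $q\geqslant2$ and $h\asymp n^{-1/(2q+1)}$. Suppose that Assumption 2 holds or, more generally, that Assumption 1 holds and $\rho_n=O(h^{q-3/2})$. Then the conclusions of Theorem 1 hold with*
$$R_{n,N}=O_p\Big(\sqrt{n/N}+n^{-\frac{2q-3}{2(2q+1)}}\Big). \tag{4}$$

*Remark 2.* Three points in the statement in [6] need care.

First, the limiting mean is zero, although it appears there as $\theta$.

Second, positive definiteness of $\Sigma$ is asserted there without a nondegeneracy condition. One is necessary, since the noiseless outcome $Y=AX^T\beta_0/2$ gives $\Sigma=0$. Ours holds whenever $Y$ has positive conditional variance given $(X,A)$. The expansion and the convergence in distribution do not use it.

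Third, Assumption 2 disregards the boundary of $\mathcal S$. Taken literally, it cannot be met: a density bounded away from zero on its compact support is not continuous across the edge of that support. We do not exploit this inconsistency. We use Assumption 2(iii) only for the usual Taylor bound on the bias, and Theorem 1 rests on Assumption 1, which is satisfiable. Section 4.2 treats the reading in which $f$ and $m$ merely have smooth extensions. Moreover, under Assumption 1, our bias condition holds whenever the conclusion of Lemma 1 of [6] does. Indeed, that conclusion and our Lemma 2 force $\rho_n=O(h^q\sqrt{\log n}+hb_n)=O(h^{q-3/2})$.

## 4 | EXTENSIONS

Nothing in this section is needed for Theorem 1 or Corollary 1.

### 4.1 | Cross-validation

Fix $\mathbb K\geqslant2$ and split the labeled sample, independently of the data, into $\mathbb K$ equal folds with averages $P_{n,k}$. Let $\hat g_k$ be $\hat g$ computed without fold $k$, and put
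$$\hat\theta_{\mathbb K}=\Gamma_n^{-1}\frac1{\mathbb K}\sum_kP_{n,k}X(W-\hat g_k),\qquad \hat\nu_k(x)=\hat g_k(x)+x^T\hat\theta_{\mathbb K},$$
$$\hat\beta_{sp,\mathbb K}=\Gamma_N^{-1}\frac1{\mathbb K}\sum_kP_NX\hat\nu_k .$$

**Theorem 2.** *Assume the conditions of Theorem 1, and let $E[X\mid S=s]f(s)$ and $E[XW\mid S=s]f(s)$ have bounded variation on $\mathbb R$. Then*
$$\sqrt n(\hat\beta_{sp,\mathbb K}-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(Z_i)+O_p\big(\sqrt{n/N}+(nh)^{-1/2}+\rho_n\big).$$

The variation condition follows from conditions (v) and (vi) of [6], provided that $Y$ in (vi) is read as the response $W$ that is being smoothed. When $\rho_n=O(h^q)$ and $h\asymp n^{-1/(2q+1)}$, we obtain the rate in Theorem 2 of [6] without its logarithmic factor.

### 4.2 | Boundary Effects

Let $\kappa(t)=\int_{-\infty}^tK(v)\,dv$. We require $\kappa(t)>0$ for all $t\geqslant0$, so that the denominator does not vanish near an endpoint. This holds for every nonnegative symmetric kernel. It also holds for the fourth-order kernel $\frac{105}{64}(1-3v^2)(1-v^2)^2I(|v|\leqslant1)$, for which $\kappa$ rises from $\kappa(0)=1/2$ and then falls to $1$.

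**Proposition 1.** *Suppose that Assumption 2(i)–(ii) holds and that $\kappa>0$ on $[0,\infty)$. Let $\mathcal S$ be a finite union of nondegenerate compact intervals, and let the restrictions of $f$ and $m$ to $\mathcal S$ have $q$ times continuously differentiable extensions. Take $h\asymp n^{-1/(2q+1)}$.*

*(a) Assumption 1 holds and $\rho_n=O(h^{3/2})$. Hence Theorem 1 applies for every $q\geqslant2$, and (4) holds for $q\leqslant3$.*

*(b) If $q\geqslant4$ and $N\geqslant n^2$, there is a distribution satisfying these conditions for which the first coordinate of $h^{-3/2}\Gamma R_{n,N}$ has a nondegenerate normal limit. For this distribution (4) is false.*

Thus the bias term cannot in general be removed from (3).

### 4.3 | Data-driven Bandwidths

The bandwidth order in [6] is written in $O_p$ notation. Corollary 1 remains valid under Assumption 2 when $h$ depends on the labeled sample and both $hn^{1/(2q+1)}$ and its reciprocal are $O_p(1)$. Only one step of the proof changes, as shown in Section S.6.

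## 5 | DISCUSSION

The expansion follows from the normal equations (1) and two applications of inequality (2). Under Assumption 1, asymptotic normality requires no smoothness of $m$ or $f$ and no moment of $Y$ beyond the second. Smoothness and kernel order enter Theorem 1 only through the deterministic bias $\rho_n$, and the initial estimator enters only through its $\sqrt n$-consistency.

The argument relies on the index being scalar, so it does not replace the analysis of higher-dimensional projections in [4]. We also do not claim that the term $b_n$ is sharp.

## SUPPORTING INFORMATION

### S.1 | Proof of Lemma 1

Since $u(S)=\int u'(t)I(S>t)\,dt$, inequality (2) follows from Fubini's theorem.

To bound $D_n(H)$, we may take $H$ scalar and, by right-continuity, $t$ rational. Let $\sigma_i$ be independent uniform random signs. The symmetrization inequality [16, Lemma 2.3.1] gives
$$E[D_n(H)^2]\leqslant\frac4{n^2}\,E\sup_t\Big|\sum_{i=1}^n\sigma_iH_iI(S_i>t)\Big|^2 .$$
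Condition on the data and arrange the $S_i$ in decreasing order. Each sum on the right is then a partial sum of independent centered variables. By Doob's inequality, the expected maximum of their squares is at most $4\sum_iH_i^2$. Hence $E[D_n(H)^2]\leqslant16E[H^2]/n$. ∎

### S.2 | Proof of Lemma 2

Put $d=\hat\beta-\beta_0=\Gamma_n^{-1}P_nX(W-S)$ and $\eta=\sup_{x\in\mathcal X}|x^Td|$. Both are $O_p(n^{-1/2})$ by (1). Thus $\eta/h=O_p(hb_n)=o_p(1)$, and we may work on the event $\eta\leqslant h$.

With $V=(W,1)^T$, collect the numerators and denominators as
$$F(s)=PVK_h(s-S),\qquad \hat F(s)=P_nVK_h(s-S-X^Td).$$
Second derivatives below are almost-everywhere derivatives of Lipschitz functions. For $j=0,1,2$ we have $\int|K_h^{(j)}|\leqslant Ch^{-j}$, so Assumption 1(ii) gives $\|F^{(j)}\|_\infty\leqslant Ch^{-j}$.

Fix $L$ such that $K(v)=0$ for $|v|\geqslant L-2$. By Assumption 1(ii) and Lemma 1,
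$$M_n:=\sup_sP_n|V|\,I(s-Lh<S\leqslant s+Lh)\leqslant Ch+2D_n(|V|)=O_p(h).$$

*Step 1: apply (2) to the kernel.* For $j=0,1$,
$$\hat F^{(j)}(s)-F^{(j)}(s)=(P_n-P)VK_h^{(j)}(s-S)+P_nV\big\{K_h^{(j)}(s-S-X^Td)-K_h^{(j)}(s-S)\big\}.$$
By (2), the first term has norm at most $Ch^{-j-1}D_n(V)$. The expression in braces is bounded by $Ch^{-j-2}\eta$ and vanishes unless $|S-s|<Lh$, so the second term has norm at most $Ch^{-j-2}\eta M_n$. Both bounds are $O_p(n^{-1/2}h^{-j-1})$ and do not depend on $s$. Therefore
$$\|\hat F-F\|_\infty=O_p(hb_n),\qquad \|\hat F'-F'\|_\infty=O_p(b_n). \tag{5}$$

*Step 2: take the ratio.* With probability tending to one,
$$\inf_{x\in\mathcal X}\hat f(x^T\hat\beta)\geqslant c-C\eta/h-\|\hat F-F\|_\infty\geqslant c/2 .$$
Choose a smooth function $\psi$ on $\mathbb R$ with $\psi(z)=1/z$ for $z\geqslant c/2$, and let $Q(y,z)=y\psi(z)$. On this event, we may redefine $\hat m=Q(\hat F)$ and $m_h=Q(F)$ on all of $\mathbb R$ without changing $\hat g$ or $g_h$ on $\mathcal X$. Both functions now vanish outside a fixed bounded interval.

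Let $\Delta=\hat m-m_h$, so that
$$\Delta'=\nabla Q(\hat F)^T(\hat F'-F')+\{\nabla Q(\hat F)-\nabla Q(F)\}^TF'.$$
The derivatives of $Q$ are bounded on bounded sets. Hence (5) and the chain rule give
$$\|\Delta\|_\infty=O_p(hb_n),\qquad \|\Delta'\|_\infty=O_p(b_n),\qquad \|m_h^{(j)}\|_\infty\leqslant Ch^{-j}\quad(j=0,1,2). \tag{6}$$
In particular, $\sup_{\mathcal X}|\hat g-g_h|\leqslant\|\Delta\|_\infty+C\eta/h=O_p(hb_n)$, which is the first assertion.

*Step 3: apply (2) to the fitted curve.* Since $\hat g(X)=(\Delta+m_h)(S+X^Td)$, Taylor's formula gives
$$\hat g(X)-g_h(X)=\Delta(S)+m_h'(S)X^Td+r(X),$$
where, by (6),
$$\sup_{\mathcal X}|r|\leqslant\eta\|\Delta'\|_\infty+\eta^2\|m_h''\|_\infty=O_p(n^{-1/2}b_n).$$
Use (2) with $(H,u)=(X,\Delta)$ and with $(H,u)=(XX^T,m_h')$. Both functions $u$ are supported in a fixed bounded interval, so
$$|(P_n-P)X(\hat g-g_h)|\leqslant C\Big\{D_n(X)\|\Delta'\|_\infty+D_n(XX^T)h^{-2}|d|+\sup_{\mathcal X}|r|\Big\}=O_p(n^{-1/2}b_n).$$
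This is the second assertion. ∎

### S.3 | Proofs of Theorem 1 and Corollary 1

On $\mathcal S$ we have $|m_h-m|\leqslant c^{-1}|\ell_h-mf_h|$, which tends to zero almost everywhere by Lebesgue's differentiation theorem. Since $m_h$ is uniformly bounded and $\|g\|_2<\infty$, dominated convergence gives $\rho_n\to0$.

Put $\epsilon_n=b_n+\rho_n$. Call a possibly random function $\xi$ of $X$ *small* if
$$\|\xi\|_2+\sqrt n\,|(P_n-P)X\xi|=O_p(\epsilon_n).$$
The function $\hat g-g_h$ is small by Lemma 2, and the nonrandom function $g_h-g$ is small by Chebyshev's inequality. Hence $\hat g-g$ is small, and
$$\Gamma_n(\hat\theta-\theta_0)=P_nX(W-\nu)-P_nX(\hat g-g)=O_p(n^{-1/2}+\epsilon_n)=O_p(\epsilon_n). \tag{7}$$
Because $\Gamma_n-\Gamma=O_p(n^{-1/2})$, the function $x^T(\hat\theta-\theta_0)$ is small as well. Therefore $\hat\nu-\nu$ is small.

Now $\Gamma_N(\hat\beta_{sp}-\beta_0)=P_NX(\hat\nu-S)$, and (1) turns this into the exact identity
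$$\Gamma_N(\hat\beta_{sp}-\beta_0)=P_nX(W-\nu)-(P_n-P)X(\hat\nu-\nu)+(P_N-P)X(\hat\nu-S). \tag{8}$$
The first term is $O_p(n^{-1/2})$ and the second is $O_p(n^{-1/2}\epsilon_n)$. Since $\|\hat\nu-S\|_2=O_p(1)$, the third is $O_p(N^{-1/2})$ by Chebyshev's inequality conditional on the labeled sample. Multiplying by $\sqrt n\,\Gamma_N^{-1}$, where $\Gamma_N^{-1}=\Gamma^{-1}+O_p(N^{-1/2})$, proves (3).

The function $\varphi$ is centered by (1) and is square-integrable, so the central limit theorem gives the normal limit. If $\operatorname{Var}(W\mid X)>0$ almost surely, then for $v\ne0$,
$$v^T\Gamma\Sigma\Gamma v\geqslant E[(v^TX)^2\operatorname{Var}(W\mid X)]>0 .$$
This proves Theorem 1.

For the corollary, the chosen bandwidth gives $b_n\asymp h^{q-3/2}\asymp n^{-(2q-3)/(2(2q+1))}\to0$. So (4) follows from (3) when $\rho_n=O(h^{q-3/2})$. It remains to check that Assumption 2 suffices. Its parts (i)–(ii) imply Assumption 1(i)–(ii), because $|W|\leqslant2(1+|Y|^\alpha)$. Part (iii), Taylor's formula and the vanishing moments of $K$ give
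$$F(s)=\int K(v)\,(mf,f)^T(s-hv)\,dv=(mf,f)^T(s)+O(h^q)$$
uniformly on $\mathcal S$. As $f$ is bounded away from zero there, Assumption 1(iii) holds and $\rho_n=O(h^q)$. ∎

### S.4 | Proof of Theorem 2

We first show that
$$\|\hat g-g_h\|_2=O_p\big((nh)^{-1/2}\big). \tag{9}$$
Write $s=x^T\beta_0$. Taylor's formula for $K_h$ gives, uniformly in $x\in\mathcal X$,
$$\hat F(x^T\hat\beta)-F(s)=(P_n-P)VK_h(s-S)+P_n\{V(x-X)^TK_h'(s-S)\}\,d+O(h^{-3}\eta^2M_n).$$
The last term is $O_p(n^{-1}h^{-2})=o_p((nh)^{-1/2})$. By (2) with weights $V$ and $VX^T$, replacing $P_n$ by $P$ in the middle term causes a uniform error that is also $O_p(n^{-1}h^{-2})$. The mean square of the first term, integrated against $f(s)\,ds$, is at most $Cn^{-1}E|V|^2\int K_h^2=O((nh)^{-1})$.

For the middle term, let $\lambda(t)=E[VX^T\mid S=t]f(t)$, which has bounded variation. Integration by parts gives
$$PVX^TK_h'(s-S)=\int K_h(s-t)\,d\lambda(t).$$
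By Minkowski's inequality, this matrix has $L^2(ds)$ norm $O(h^{-1/2})$. Its first column is $PVK_h'(s-S)$. Since $x$ and $f$ are bounded, the middle term contributes $O(h^{-1/2}|d|)$ in $\|\cdot\|_2$. As $Q$ is Lipschitz on bounded sets, (9) follows.

Now repeat Section S.3 with $\epsilon_n=(nh)^{-1/2}+\rho_n$. By (9) and Chebyshev's inequality conditional on the other folds, $\hat g_k-g$ is small with $P_{n,k}$ in place of $P_n$. Equation (7) holds for $\hat\theta_{\mathbb K}$ with $P_nX(\hat g-g)$ replaced by $\mathbb K^{-1}\sum_kP_{n,k}X(\hat g_k-g)$. Hence each $\hat\nu_k-\nu$ is small on its fold. Finally, (8) becomes
$$\Gamma_N(\hat\beta_{sp,\mathbb K}-\beta_0)=P_nX(W-\nu)+\frac1{\mathbb K}\sum_k\big\{(P_N-P)X(\hat\nu_k-S)-(P_{n,k}-P)X(\hat\nu_k-\nu)\big\},$$
and its terms are bounded as before. ∎

### S.5 | Proof of Proposition 1

(a) Assumption 1(i)–(ii) holds as in Section S.3. The function $\kappa$ is continuous, positive on $[0,\infty)$ and eventually equal to one, so it is bounded away from zero there. For small $h$, if $s\in\mathcal S$ is at distance $th$ from the boundary of $\mathcal S$, then $f_h(s)=f(s)\kappa(t)+O(h)$ uniformly. This proves Assumption 1(iii). Next,
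$$\ell_h(s)-m(s)f_h(s)=\int K(v)\{m(s-hv)-m(s)\}f(s-hv)\,dv .$$
This is $O(h)$ throughout $\mathcal S$. By Taylor's formula, it is $O(h^q)$ at distance more than $Lh$ from the boundary. Hence $\rho_n^2=O(h^3+h^{2q})=O(h^3)$. For $q\leqslant3$, Corollary 1 applies.

(b) Take $p=1$ and $Y=AX_1/2+e$, where $X_1\sim U[0,1]$, $e\sim N(0,1)$ and $A$ are independent. Then $S=X_1$ and $m(s)=s$. For small $h$ and $s\in[0,1]$, the preceding display gives
$$u_h(s):=m_h(s)-s=h\Big\{B\Big(\frac sh\Big)-B\Big(\frac{1-s}h\Big)\Big\},\qquad B(t)=-\frac{\int_{-\infty}^tvK(v)\,dv}{\kappa(t)} .$$
On $[0,\infty)$, the function $B$ is continuous, compactly supported and not identically zero. Thus
$$\sup_{[0,1]}|u_h|=O(h),\quad Pu_h(S)=0,\quad P|u_h(S)|=O(h^2),\quad Pu_h(S)^2=2h^3\int_0^\infty B^2 .$$
By (7) and Lemma 2, $\hat\theta-\theta_0=O_p(b_n+h^2)$. Since $q\geqslant4$ and $N\geqslant n^2$, each of $b_n$, $h^2$ and $\sqrt{n/N}$ is $o(h^{3/2})$. Lemma 2 and (8) therefore give
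$$\Gamma R_{n,N}=-\sqrt n\,(P_n-P)Xu_h(S)+o_p(h^{3/2}).$$
After division by $h^{3/2}$, the first coordinate of the leading term is a sum of iid centered variables. They are bounded by $C(nh)^{-1/2}\to0$ and have total variance $2\int_0^\infty B^2>0$. Lindeberg's theorem gives the nondegenerate normal limit, whereas (4) would imply $R_{n,N}=o_p(h^{3/2})$. ∎

### S.6 | Data-driven Bandwidths

The bounds in Section S.2 are pathwise inequalities in $d$ and the variables $D_n(\cdot)$, none of which involves $h$. So Lemma 2 holds for the random bandwidths of Section 4.3. In Section S.3, only the use of Chebyshev's inequality for $g_h-g$ must be replaced.

Under Assumption 2, apply the Taylor argument of Section S.3 to $(mf,f)$ and to its derivative. It shows that $m_h-m$ and $m_h'-m'$ are $O(h^{q-1})$ on a fixed neighborhood of $\mathcal S$. Let $\chi$ be a fixed smooth function, compactly supported in that neighborhood and equal to one on $\mathcal S$. Inequality (2) with $u=\chi(m_h-m)$ gives
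$$\|g_h-g\|_2+\sqrt n\,|(P_n-P)X(g_h-g)|=O_p(h^{q-1})=O_p(b_n).$$
The rest of the proof is unchanged, with $\epsilon_n=b_n$. ∎

## REFERENCES

1. Qian M, Murphy SA. Performance guarantees for individualized treatment rules. *The Annals of Statistics.* 2011;39(2):1180–1210.
2. Zhao Y, Zeng D, Rush AJ, Kosorok MR. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association.* 2012;107(499):1106–1118.
3. Qi Z, Liu Y. D-learning to estimate optimal individual treatment rules. *Electronic Journal of Statistics.* 2018;12(2):3601–3638.
4. Chakrabortty A, Cai T. Efficient and adaptive linear regression in semi-supervised settings. *The Annals of Statistics.* 2018;46(4):1541–1572.
5. Gunn K, Lu W, Song R. Adaptive semi-supervised inference for optimal treatment decisions with electronic medical record data. *arXiv preprint arXiv:2203.02318.* 2022.
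6. Li X, Zhang S, Zhou Y. Semi-supervised D-learning for optimal individual treatment regimes. Manuscript.
7. Hansen BE. Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory.* 2008;24(3):726–748.
8. Newey WK, McFadden D. Large sample estimation and hypothesis testing. In: *Handbook of Econometrics*, Vol. 4. Elsevier; 1994:2111–2245.
9. Escanciano JC, Jacho-Chávez DT, Lewbel A. Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. *Journal of Econometrics.* 2014;178:426–443.
10. Xu H, Tan T. Grouped semi-supervised estimation of two-sample functionals via single-index conditional imputation. *arXiv preprint arXiv:2609.25789.* 2026.
11. Chen Q, Syrgkanis V, Austern M. Debiased machine learning without sample-splitting for stable estimators. *Advances in Neural Information Processing Systems.* 2022;35.
12. Koksma JF. Een algemeene stelling uit de theorie der gelijkmatige verdeeling modulo 1. *Mathematica B (Zutphen).* 1942/43;11:7–11.
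13. Nadaraya EA. On non-parametric estimates of density functions and regression curves. *Theory of Probability and Its Applications.* 1965;10(1):186–190.
14. Schuster EF. Estimation of a probability density function and its derivatives. *The Annals of Mathematical Statistics.* 1969;40(4):1187–1195.
15. Radulović D, Wegkamp M. Weak convergence of stationary empirical processes. *arXiv preprint arXiv:1704.07873.* 2017.
16. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes.* Springer; 1996.
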